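# Global Minimization of Generic Functions by Steepest Descent with Random Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper asks whether the steepest descent method can find a global minimum when only its step length is random. The minimized function is of class $C^3$, has a bounded Hessian matrix, is dissipative at infinity, and satisfies a generic condition at its critical points. It is proved that every point of the space can then be reached from every noncritical point by finitely many steps of positive length. Three results on random step lengths follow, each for every noncritical starting point. The arcsine law on a sufficiently wide interval leads to each local minimizer with positive probability. If the minimal value is known, Polyak steps with a small random factor converge to a global minimizer almost surely. The main result uses no function values. A scalar Gaussian noise of temperature $c/\ln k$ is added to the length of a sufficiently small gradient step, so that the length may be negative. The iterates converge in probability to the set of global minimizers if $c$ exceeds the critical depth of the function, and they fail to do so if $c$ is smaller. This is the threshold of classical simulated annealing, which perturbs all the coordinates.

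**Keywords** Global optimization · Gradient methods · Stochastic process · Simulated annealing · Controllability

**Mathematics Subject Classification** 90C26 · 65K05 · 60J05 · 93B05

## 1 Introduction

Let $V:\mathbb R^M\to\mathbb R$ be a function with several local minima, of which we want a global one. The steepest descent method of Cauchy [3] produces the iterates

$$x_{k+1}=x_k-\gamma_kg_k,\qquad g_k=\nabla V(x_k).\tag{1.1}$$

Its only freedom is the number $\gamma_k$. Throughout the paper, $V$ is of class $C^3$, $H$ is its Hessian matrix, and there are $L,\alpha>0$ such that

$$\|H(x)\|\le L\ \text{ for all }x,\qquad \langle\nabla V(x)|x\rangle\ge\alpha\|x\|^2\ \text{ for large }\|x\|.\tag{1.2}$$

A positive definite quadratic function plus finitely many cosine waves is an example. We write $V^*$ for the minimal value, $Z$ for the set of critical points, and $Z^*$ for the set of global minimizers.

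Kalousek [12] drew the inverse step lengths independently. He proved that the arcsine law, found also in [18], is the only optimal law for quadratic functions. Altschuler and Parrilo [1] extended its rate to separable convex functions. In Sect. 6 of [12], a version of the method was run repeatedly on a function with 2197 local minima. It found 991 of them, including the global one. The explanation offered there is that the iterates can get nearly anywhere. This was not proved, and it is not evident: each step is confined to a line which the algorithm does not choose.

Several results are related to this question. Josz and Ouyang [11] show that any local minimizer of a smooth semialgebraic function is the limit of some run, but they choose the starting point for that purpose. Long steps are known to escape local minima of specially structured functions [13, 15]. Reachable sets of iterations in linear algebra are studied in [8, 10]. Sumi [19] obtains global convergence for a randomly relaxed Newton method in one complex variable.

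The standard way to make (1.1) global is simulated annealing. One takes $\gamma_k=\eta$ and adds a standard Gaussian *vector* multiplied by $\sqrt{2\eta T_k}$, with a slowly decreasing temperature $T_k$; see [4, 6] for continuous and decreasing-step versions. Logarithmic cooling has a critical constant, the greatest depth of a non-global well. It was identified by Hajek [7] for finite chains and in [9, 14] for diffusions. Degenerate noise is treated in [2, 16], but the processes there are not confined to gradient lines.

This leaves three problems:

1. Determine which points the iteration (1.1) can reach from a given start.
2. Decide whether positive random step lengths lead to the global minimum.
3. Decide whether a scalar noise in the step length can replace the vector noise of annealing, and find the cooling that it requires.

We solve them for a generic class of functions satisfying (1.2) and for every noncritical start. Section 2 defines the class and shows that every point is reachable. Section 3 treats the arcsine law and, for known $V^*$, a random Polyak step. Section 4 contains the main result, Theorem 4. If the steps may be negative and $\eta$ is small enough, scalar noise has the same critical constant as vector noise.

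The reason is as follows. Under vector noise, the cheapest way out of a well is a reversed gradient curve, and following it requires noise along the gradient only. The difficulty is to get onto the right curve. We show that this can be done close to a critical point at an arbitrarily small cost. The technical proofs are in two appendices.

## 2 Points Reachable by the Steepest Descent Method

Near a critical point $z$, we use coordinates centered at $z$ along orthonormal eigenvectors of $H(z)$, with eigenvalues $\lambda_1,\dots,\lambda_M$. The *support* of a vector is the set of indices of its nonzero coordinates. The subspace of vectors with support contained in $J$ is denoted by $E_J$.

**Definition 1** A function $V$ satisfying (1.2) is *admissible* if the following holds at each critical point $z$:

1. The eigenvalues $\lambda_i$ are distinct and nonzero.
2. For every nonempty proper subset $J\subset\{1,\dots,M\}$, there are nonzero vectors $u_n\in E_J$ such that $u_n\to0$, $\nabla V(z+u_n)\notin E_J$, and $u_n/\|u_n\|$ tends to a vector with support $J$.

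Condition 1 and (1.2) make $Z$ finite. Condition 2 holds if $\partial_i^2\partial_jV(z)\ne0$ for all $i\ne j$. Indeed, for $j\notin J$, the quadratic term of $\partial_jV$ is then nonzero at some vector with support $J$.

Admissibility is therefore generic. By Sard's theorem, a small linear term, cut off far away, makes the critical points of any $V$ satisfying (1.2) nondegenerate. Small local changes of the second and third derivatives then give distinct eigenvalues and $\partial_i^2\partial_jV(z)\ne0$. These properties persist under $C^3$-small perturbations.

A *path* is a finite sequence generated by (1.1). It is *positive* if all its $\gamma_k>0$. Its *size* is the sum of the distances of its points from the critical point $z$ under consideration. A path which meets a critical point stays there.

Let $V$ be admissible and $z\in Z$. Fix a set $Y\not\ni z$ accumulating at $z$, and let $\Gamma$ be either $(0,\infty)$ or $\mathbb R$. We call a unit vector $v$ *attainable* if there are paths starting in $Y$, with parameters in $\Gamma$ and sizes tending to zero, whose end points $y_n\ne z$ satisfy $(y_n-z)/\|y_n-z\|\to v$. Two lemmas describe what is possible near $z$.

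**Lemma 1** *Let an attainable vector have support $J\ne\{1,\dots,M\}$, and let $1/\lambda_i\in\Gamma$ for all $i\in J$. Then some attainable vector has a strictly larger support.*

**Lemma 2** *Let $\delta>0$.*

1. *If all $1/\lambda_i\in\Gamma$, then every $y\in\mathbb R^M$ is the end of a path from $Y$, with parameters in $\Gamma$, whose size without the last point is less than $\delta$.*
2. *If some $\lambda_i<0$, then a positive path from $Y$ of size less than $\delta$ ends at a point where $V<V(z)$.*

*Proof* Both lemmas are proved in Appendix 1. □

We also need a standard fact about short steps. For $0<\gamma<1/L$, the maps $x\mapsto x\mp\gamma\nabla V(x)$ are bijections fixing the critical points. The function $V$ is monotone along each such step, and

$$|V(x\mp\gamma\nabla V(x))-V(x)|\ge\gamma\left(1-\tfrac12\gamma L\right)\|\nabla V(x)\|^2.\tag{2.1}$$

Since $Z$ is finite, the forward orbits of the descending map and the backward orbits of the ascending map converge to critical points. An orbit with a noncritical start never reaches its limit.

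**Theorem 1**

1. *If $V$ is admissible, then a positive path leads from every noncritical point to every point of $\mathbb R^M$.*
2. *Let $V$ be real analytic and satisfy (1.2) and condition 1 of Definition 1. Then the following are equivalent: $V$ is admissible; the conclusion of statement 1 holds; there is no affine subspace $p+E$ with $0<\dim E<M$ and $\nabla V(p+E)\subset E$.*

*Proof* Take short descending steps. They converge to a critical point $z$; let $Y$ be their orbit. If $z$ is not a local minimizer, Lemma 2(2) leads to a noncritical point below the level $V(z)$, and we start again. After finitely many repetitions, $z$ is a local minimizer. Lemma 2(1) with $\Gamma=(0,\infty)$ proves statement 1.

A subspace $p+E$ as in statement 2 contains noncritical points, and no path leaves it. So it contradicts the conclusion of statement 1. Finally, suppose that condition 2 of Definition 1 fails for $z$ and $J$. Then $\nabla V(z+u)\in E_J$ for all $u$ in a nonempty open subset of $E_J$. By analyticity, this holds on the whole of $E_J$. □

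## 3 Convergence of the Algorithms with Positive Random Step Lengths

We begin with the basic procedure of [12].

**Algorithm 1** Let $0<\lambda<\Lambda$. For $k=0,1,\dots$:

1. Draw $l_k$ independently, with the density $1/\big(\pi\sqrt{(\Lambda-l)(l-\lambda)}\big)$ on $(\lambda,\Lambda)$.
2. Apply (1.1) with $\gamma_k=1/l_k$.

**Theorem 2** *Let $V$ be admissible and $x_0\notin Z$. If $\lambda$ is sufficiently small and $\Lambda$ sufficiently large, depending on $V$ and $x_0$, then each local minimizer of $V$ is the limit of Algorithm 1 with positive probability. Hence, almost surely, independent runs from the same $x_0$ include one which converges to a global minimizer.*

*Proof* For each local minimizer $z$, fix a positive path from $x_0$ to $z$. Let $(\lambda,\Lambda)$ contain the inverse parameters of these paths and the eigenvalues at all local minimizers. By continuity, any neighborhood of $z$ is reached with positive probability. It remains to treat a start $x_0$ close to $z=0$.

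By [12, (3.14), (3.15)], $\mathbb E\ln|1-\mu/l_k|$ equals a constant $-\zeta<0$ for all $\mu\in[\lambda,\Lambda]$. Put $P_k=\prod_{j<k}(I-\gamma_jH(0))$. The strong law of large numbers gives a $K$ such that, with probability at least $1/2$,

$$\|P_k\|\le Ke^{-3\zeta k/4},\qquad\|P_k^{-1}\|\le Ke^{5\zeta k/4}\qquad\text{for all }k.$$

Variation of constants gives

$$x_k=P_k\Big(x_0+\sum_{j<k}P_{j+1}^{-1}\,O(\|x_j\|^2)\Big).$$

Since $\sum_je^{5\zeta j/4-3\zeta j/2}<\infty$, induction yields $\|x_k\|\le2K\|x_0\|e^{-3\zeta k/4}$ on this event, for all sufficiently small $x_0$. □

If $V^*$ is known, as for a solvable system of equations, a single run suffices. We randomize the step of Polyak [17].

**Algorithm 2** Let $0<\bar\theta\le\alpha/(2L)$. For $k=0,1,\dots$:

1. Draw $\theta_k$ independently and uniformly from $(0,\bar\theta)$.
2. Apply (1.1) with $\gamma_k=\theta_k(V(x_k)-V^*)/\|g_k\|^2$.

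**Theorem 3** *If $V$ is admissible and $x_0\notin Z$, then Algorithm 2 converges to a global minimizer almost surely.*

*Proof* The point $x_{k+1}$ is uniform on a segment of length $\bar\theta\ell_k$, where $\ell_k=(V(x_k)-V^*)/\|g_k\|$. Thus, almost surely, no iterate is critical. The bound on $H$ gives $\ell_k^2\ge(V(x_k)-V^*)/(2L)$.

Let $z\in Z^*$. The inequality $\langle\nabla V(x)|x-z\rangle\ge(\alpha/L)(V(x)-V^*)$ holds for large $x$ by (1.2). It holds near $z$ by nondegeneracy, because $\alpha\le L$. Wherever it holds at $x_k$,

$$\tfrac14\|x_k-z\|^2\le\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\theta_k^2\ell_k^2.\tag{3.1}$$

Almost surely $\sum\theta_k^2=\infty$, so (3.1) has two consequences. First, the process converges to a global minimizer once it enters a union $O$ of small open balls around $Z^*$. Second, for a large $R$, from outside the ball $\|x-z\|\le2R$ it reaches the shell $R\le\|x-z\|\le2R$.

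Let $Q$ be this closed ball with the open $r$-balls around the critical points removed. Outside $O$, the numbers $\ell_k$ are bounded below. For small $r$, each step from outside $O$ therefore misses the removed balls with probability at least $1/2$. So, almost surely, a run avoiding $O$ visits $Q$ infinitely often.

For $x\in Q\setminus O$, take the path to $z$ constructed in Theorem 1, with short steps $\gamma<\bar\theta/(2L)$, and stop it on entering $O$. Its short steps have $\theta\le2L\gamma<\bar\theta$. Its other steps have bounded lengths and start within $\delta$ of $Z\setminus Z^*$, so they have $\theta=O(\delta)$. For small $\delta$, all its factors thus lie in $(0,\bar\theta)$.

By continuity and compactness, $O$ is entered within a bounded number of steps with a probability bounded below on $Q$. Lévy's conditional Borel–Cantelli lemma shows that $O$ is entered almost surely. □

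## 4 Optimal Cooling of the Step Length Noise

The next procedure uses neither $V^*$ nor any value of $V$.

**Algorithm 3** Let $\eta,c>0$ and $T_k=c/\ln(k+2)$. For $k=0,1,\dots$:

1. Draw an independent standard normal *number* $\xi_k$.
2. Put $s_k=\eta\|g_k\|+\sqrt{2\eta T_k}\,\xi_k$.
3. Put $x_{k+1}=x_k-s_kg_k/\|g_k\|$.

From a noncritical start, almost surely no iterate is critical.

**Definition 2** For $a,b\in Z$, let $\Phi(a,b)$ be the least $h$ for which $a$ and $b$ lie in one connected component of $\{V\le h\}$. Put $\Phi(a)=\min_{b\in Z^*}\Phi(a,b)$. The *critical depth* of $V$ is

$$D^*=\max_{a\in Z}\,\big(\Phi(a)-V(a)\big).$$

The least $h$ exists because a decreasing intersection of compact connected sets is connected. Clearly,

$$\Phi(a,b)\le\max\big(\Phi(a,z),\Phi(z,b)\big).\tag{4.1}$$

In the rest of this section, $V$ is admissible, $V^*=0$, and $\eta L\le1/4$. Taylor's formula gives

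$$\mathbb E\,[V(x_{k+1})\mid x_k]\le V(x_k)-\tfrac12\eta\|g_k\|^2+\eta LT_k.\tag{4.2}$$

By (1.2), $\|\nabla V\|^2\ge c_1V-c_2$ for some $c_1,c_2>0$. Therefore

$$\sup_k\mathbb E\,V(x_k)<\infty.\tag{4.3}$$

Following Freidlin and Wentzell [5], we observe the process in the open balls $B_a$ of a small radius $r$ around the critical points. A *visit to $a$* is a time $k$ with $x_k\in B_a$. For a nonempty proper subset $S\subset Z$, put

$$\Phi_S=\min\{\Phi(a,b):a\in S,\ b\in Z\setminus S\}.$$

**Lemma 3** *Let $\varepsilon>0$. For every sufficiently small $\eta$, and then every sufficiently small $r$, there are positive constants $\bar T$, $C$ and an integer $N$ with the following properties. Suppose that, for $j\ge k$, the temperatures are any numbers satisfying $0<T_j\le\bar T$ and $0\le1/T_{j+1}-1/T_j\le1$. Condition on a noncritical $x_k$.*

1. *The mean waiting time for the next visit is at most $C(1+V(x_k))$.*
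2. *If $x_k\in B_b$, then $V$ reaches a level $h$ on the polygon from $x_k$ to the next visit with probability at most*
$$2\exp\big(-(1-\eta L)(h-V(b)-Lr^2)/T_k\big).$$
*If moreover $b\notin S$, the next visit is to $S$ with probability at most $e^{-(\Phi_S-V(b)-\varepsilon)/T_k}$.*
3. *For every $S$ there are $a_S\in S$ and $b_S\notin S$, independent of the temperatures, such that $\Phi(a_S,b_S)=\Phi_S$ and the following holds. If $x_k\in B_{a_S}$, then $b_S$ is visited within $N$ steps with probability at least $e^{-(\Phi_S-V(a_S)+\varepsilon)/T_k}$.*

*Proof* See Appendix 2. □

We have no explicit invariant measure to work with. Such processes are usually treated by cycle decompositions [5, 7, 20]. Here it suffices to count the passages across a cut.

**Lemma 4** *In the setting of Lemma 3, start the process at a time $k_0$. Let $\tau=\infty$, or let $\tau$ be the first visit to $Z^*$; in the latter case assume $S\cap Z^*=\emptyset$. Put $p_k(b)=\Pr(x_k\in B_b,\ k<\tau)$. Let the weights $w_k>0$ be nonincreasing, with $w_{k+N}\ge w_k/2$. Then*

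$$\sum_{k\ge k_0}w_kp_k(a_S)e^{-\frac{\Phi_S-V(a_S)+\varepsilon}{T_k}}\le2N\Big(\iota w_{k_0}+\sum_{b\notin S}\sum_{k\ge k_0}w_kp_k(b)e^{-\frac{\Phi_S-V(b)-\varepsilon}{T_k}}\Big),\tag{4.4}$$

*where $\iota=0$ if the start lies in a ball $B_b$ with $b\notin S$, and $\iota=1$ otherwise.*

*Proof* Two consecutive visits form an *exit* if only the first is to $S$, and an *entry* if only the second is. Date each pair by the time $k$ of its first visit, give it the weight $w_k$, and count it only if $k<\tau$.

Exits and entries alternate. So the total weight of the exits is at most $\iota w_{k_0}$ plus that of the entries. By Lemma 3(2), the mean weight of the entries is at most the double sum in (4.4).

Suppose that a visit to $a_S$ at time $k<\tau$ is followed by a visit to $b_S$ within $N$ steps. Then an exit has its date in $[k,k+N)$ and before $\tau$. Each exit serves at most $N$ such times $k$, and its weight is at least $w_k/2$. Lemma 3(3) now gives (4.4). □

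**Theorem 4** *Let $V$ be admissible, $c>0$ and $c\ne D^*$. There is $\eta_0=\eta_0(V,c)>0$ such that Algorithm 3 has the following properties for every $\eta\in(0,\eta_0]$ and every $x_0\notin Z$.*

1. *If $c>D^*$, then the distance of $x_n$ from $Z^*$ tends to zero in probability.*
2. *If $c<D^*$, then with positive probability all but finitely many iterates lie outside a fixed neighborhood of $Z^*$.*

*Proof* Put $\kappa=(2|Z|+1)\varepsilon$. In each case we choose $\varepsilon$ depending only on $V$ and $c$; Lemma 3 then determines $\eta_0$. Constants $C$ depend neither on $n$ nor on the time and point at which Lemma 4 is applied.

**1.** Choose $\Delta>0$ such that $V\ge\Delta$ on $Z\setminus Z^*$. Choose numbers $h_0>h_1>\dots>h_m>0$ with

$$D^*<h_0<c,\qquad h_i-h_{i+1}\le\Delta/2,\qquad h_m\le\Delta/2.$$

Take $\varepsilon$ so small that $D^*+\kappa<h_0$ and $3\kappa<\Delta/2$.

Let $n$ be large and $T=T_n$. Freeze the temperature after time $n$, which does not affect $x_n$. For $k\ge n/2$, we have $|1/T_k-1/T|\le(\ln2)/c$. For a start at $k_0\ge n/2$, put $u(b)=e^{V(b)/T}\sum_kw_kp_k(b)$. Then (4.4) becomes

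$$u(a_S)\le Ce^{2\varepsilon/T}\Big(\iota w_{k_0}e^{\Phi_S/T}+\max_{b\notin S}u(b)\Big).\tag{4.5}$$

We apply (4.5) to $S=Z\setminus Z^*$, remove $a_S$ from $S$, and repeat until $S$ is empty. Two choices of the weights give two estimates.

(A) *From any start, the mean number of visits to $a$ before the first visit to $Z^*$ is at most $Ce^{(\Phi(a)-V(a)+\kappa)/T}$.*

Take $w_k=1$, and let $\tau$ be that first visit. Then $u=0$ on $Z^*$. Every set $S$ used up to the removal of $a$ separates $a$ from $Z^*$, so $\Phi_S\le\Phi(a)$. This proves (A).

(B) *Fix $h>0$ and put $S_h=\{a:\Phi(a)>h+2\kappa\}$. After a visit to $Z^*$, the set $S_h$ is visited within $\ell=e^{h/T}$ steps with probability at most $Ce^{-\kappa/T}$.*

Take $\tau=\infty$ and $w_k=e^{-(k-k_0)/\ell}$. Now $\iota=0$, and $u\le C\ell$ on $Z^*$. Hence $u\le Ce^{(h+\kappa-\varepsilon)/T}$ on $Z$. If $S_h\ne\emptyset$, then $\Phi_{S_h}>h+2\kappa$ by (4.1). Summing the second bound of Lemma 3(2) over the first $\ell$ steps, where $w_k\ge1/e$, proves (B).

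Put $\ell_i=\lfloor e^{h_i/T}\rfloor$. Then $\ell_0=o(n)$ and $\ell_{i+1}=o(\ell_i)$. Let $G_i$ be the event that $Z^*$ is visited during $[n-\ell_i,n-\ell_i/2]$. We show by induction that $\Pr(G_i)\to1$.

By (A), Lemma 3(1) and (4.3), the mean time from $n-\ell_0$ to a visit to $Z^*$ is $O(e^{(D^*+\kappa)/T})=o(\ell_0)$. So $\Pr(G_0)\to1$.

Assume $\Pr(G_i)\to1$. By (B), with probability tending to one,

$$S_{h_i}\text{ is not visited during }[n-\ell_i/2,\,n].\tag{4.6}$$

For $i<m$, start counting at time $n-\ell_{i+1}$. Add the wait for the first visit and all the waits which follow visits outside $S_{h_i}$ before $Z^*$ is visited. Every $a\notin S_{h_i}\cup Z^*$ has $\Phi(a)-V(a)\le h_i+2\kappa-\Delta$. By (A), Lemma 3(1) and (4.3), the mean of the sum is therefore

$$O\big(1+e^{(h_i+3\kappa-\Delta)/T}\big)=o(\ell_{i+1}).$$

If (4.6) holds and $G_{i+1}$ fails, the sum is at least $\ell_{i+1}/2$. Markov's inequality completes the induction.

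Since $h_m+2\kappa<\Delta$, we have $S_{h_m}=Z\setminus Z^*$. By Lemma 3(1) and (4.3), with probability tending to one there is a visit during the last $\lceil\ln n\rceil$ steps before $n$. By (4.6), all such visits are to $Z^*$, again with probability tending to one. By Lemma 3(2), each of them is followed by a rise to the level $2Lr^2$ before the next visit with probability at most a fixed negative power of $n$.

Thus $\Pr(V(x_n)\ge2Lr^2)\to0$. Since $r$ can be arbitrarily small for the given $\eta$, statement 1 follows.

**2.** Take $z\in Z$ with $\Phi(z)-V(z)=D^*$, and put $A=\{b:\Phi(z,b)<\Phi(z)\}$. This set contains $z$ and misses $Z^*$, and $\Phi_A\ge\Phi(z)$ by (4.1). Choose $h<\Phi(z)$ greater than $V(z)+c$ and than all $\Phi(z,b)$, $b\in A$. Take $\varepsilon$ so that $h+\kappa<\Phi(z)$.

Start in $B_z$ at a large time $k_0$, take $\tau=\infty$, and define

$$U(b,t)=\sum_{k\ge k_0}p_k(b)\,(k+2)^{-(t-V(b))/c}.$$

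Since $h>V(z)+c$, we have $U(z,h)\to0$ as $k_0\to\infty$, uniformly in the start.

Let $z\notin S$ and $\Phi_S\le t\le\Phi(z)$. Lemma 4 with $w_k=e^{-(t+\varepsilon-\Phi_S)/T_k}$ gives

$$U(a_S,t+2\varepsilon)\le2N\sum_{b\notin S}U(b,t).$$

Begin with $S=Z\setminus\{z\}$ and remove the points $a_S$ successively. As long as $S$ meets $A$, we have $\Phi_S\le h$, and $a_S\in A$ by (4.1). Hence $U(b,h+\kappa-\varepsilon)\le CU(z,h)$ for all $b\in A$.

By Lemma 3(2), the probability of ever visiting $Z\setminus A$ is at most $\sum_{b\in A}U(b,\Phi(z)-\varepsilon)$. This is less than $1/2$ for large $k_0$.

Finally, Theorem 1 provides a path from $x_0$ to a noncritical point of $B_z$. We prolong it by zero steps up to time $k_0$. The step lengths have everywhere positive densities, so $\Pr(x_{k_0}\in B_z)>0$. This proves statement 2. □

## 5 Conclusions

For admissible functions, confining every step to the gradient line restricts neither the set of reachable points nor the critical cooling of annealing. Some assumption is unavoidable, since no choice of step lengths leaves an invariant affine subspace.

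Scalar noise also disturbs the iterates less. At a constant temperature $T$, (4.2) bounds the long-run average of $\mathbb E\|g_k\|^2$ by $2LT$ in every dimension. With vector noise, this average is at least $MLT$ already for $V=L\|x\|^2/2$.

The results are asymptotic. They give no bound on the constants in front of the exponentials, which may be very large in high dimension. The case $c=D^*$ remains open. Theorem 2 concerns a fixed interval $(\lambda,\Lambda)$, whereas the experiments in [12] estimate the interval during the run. We have also not checked the admissibility of the test function used there.

## Appendix 1: Proofs of Lemma 1 and Lemma 2

Put $z=0$ and $H=H(0)$. Fix a nonempty index set $J$, write $E=E_J$, and let $\pi$, $\pi^\perp$ be the orthogonal projections onto $E$, $E^\perp$.

For parameters $\gamma=(\gamma_i)_{i\in J}$, let $tF_t(p,\gamma)$ be the end of the corresponding path from $tp$. We have

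$$\nabla V(tp)/t=\int_0^1H(\sigma tp)\,p\,d\sigma .$$

So $F$ extends to a $C^1$ function of $(t,p,\gamma)$, with $F_0(p,\gamma)=\prod_{i\in J}(I-\gamma_iH)p$. For bounded $p$ and $\gamma$, the path has size $O(t)$.

Put $\gamma^*=(1/\lambda_i)_{i\in J}$, and let $w$ have support $J$. Then $F_0(w,\gamma^*)=0$. With $e_i$ the $i$th basis vector,

$$\frac{\partial F_0}{\partial\gamma_i}(w,\gamma^*)=-\lambda_iw_i\prod_{j\in J\setminus\{i\}}\Big(1-\frac{\lambda_i}{\lambda_j}\Big)\,e_i\ne0 .$$

The matrix $\prod_{i\in J}(I-H/\lambda_i)$ vanishes on $E$ and is invertible on $E^\perp$. The implicit and inverse function theorems give two facts:

(i) For $(t,p,f)$ near $(0,w,0)$ with $f\in E$, the equation $\pi F_t(p,\gamma)=f$ has a continuous solution $\gamma(t,p,f)$ with $\gamma(0,w,0)=\gamma^*$.

(ii) The map $(t,p,\gamma)\mapsto(t,\pi p,F_t(p,\gamma))$ is injective near $(0,w,\gamma^*)$.

If all $\gamma_i^*\in\Gamma$, the nearby parameters also lie in $\Gamma$.

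*Proof of Lemma 1* We first show that every nonzero $u\in E$ is a limit of end points of paths from $Y$ whose sizes tend to $\|u\|$. Let $y_n$ be end points realizing the given attainable vector, and use this vector as $w$ in (i). For a small fixed $\sigma>0$, further steps lead to the points $\|y_n\|(-\sigma H^{-1}u+o(1))$. One more step, with the positive parameter $1/(\sigma\|y_n\|)$, leads to $u+o(1)$.

Now take $u_n$ from Definition 1. Put $t_n=\|u_n\|$, let $w=\lim u_n/t_n$, and define

$$p_n=\frac1{t_n}\Big(u_n-\frac1n\nabla V(u_n)\Big).$$

Then $p_n\to w$ and $p_n\ne\pi p_n$. By the preceding paragraph, both $t_np_n$ and $t_n\pi p_n$ are limits of end points of paths from $Y$ of size $O(t_n)$.

By (ii), for large $n$ the vector $F_{t_n}(q,\gamma(t_n,q,0))$ cannot vanish for both $q=p_n$ and $q=\pi p_n$. Let $q_n$ be one of the two for which it does not vanish. For a small fixed $\sigma_0>0$, define

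$$\varphi_n(\sigma)=\big\|\pi^\perp F_{t_n}\big(q_n,\gamma(t_n,q_n,\sigma w)\big)\big\|,\qquad0\le\sigma\le\sigma_0 .$$

We have $\varphi_n(0)>0$. Also $\varphi_n(\sigma_0)\to0$, because $F_0(w,\gamma)\in E$. For large $n$, there is therefore a $\sigma_n\in(0,\sigma_0)$ with $\varphi_n(\sigma_n)=\sigma_n$.

The corresponding path from $t_nq_n$ ends at $t_n\sigma_n(w+v_n)$, where $v_n$ is a unit vector in $E^\perp$. By continuity, this nonzero point is a limit of end points of paths from $Y$ of size $O(t_n)$. Along a subsequence, $v_n\to v$. So $(w+v)/\sqrt2$ is attainable, and its support strictly contains $J$. □

*Proof of Lemma 2* Paths with no steps show that an attainable vector exists.

In case 1, repeated use of Lemma 1 gives an attainable vector with full support. By (i) with $J=\{1,\dots,M\}$, the end points of paths from $Y$ of size less than $\delta$ then cover a neighborhood of $0$. For small $\sigma>0$, the equation $\nabla V(x)=\sigma(x-y)$ has a solution $x$ in this neighborhood, by the implicit function theorem. The step with the parameter $1/\sigma$ takes $x$ to $y$.

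In case 2, apply Lemma 1 with $\Gamma=(0,\infty)$ until the support contains an index with a negative eigenvalue. Then take one step $1/\lambda_i$ for each positive $\lambda_i$. In the linear approximation, these steps annihilate the coordinates with positive eigenvalues and enlarge the others. We obtain an attainable vector $v$ with $\langle v|Hv\rangle<0$. The end points realizing it eventually satisfy $V<V(0)$. □

## Appendix 2: Proof of Lemma 3

We require $\eta L\max_{a,b}\Phi(a,b)\le\varepsilon/3$ and $2Lr^2\le\varepsilon/3$. Outside the balls $B_a$, the norm of the gradient has a lower bound $g_{\min}>0$.

**1.** For small $\bar T$, (4.2) shows that $V$ decreases in mean by at least $\eta g_{\min}^2/4$ in each step from outside the balls. Since $V\ge0$, optional stopping proves the statement.

**2.** Put $X_j=-s_j\|g_j\|+Ls_j^2/2$ and $W_j=V(x_k)+X_k+\dots+X_{j-1}$. Taylor's formula gives $V(x_j)\le W_j$. The Taylor upper bound is convex along a step, so $V\le\max(W_j,W_{j+1})$ on the segment from $x_j$ to $x_{j+1}$.

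Let $\beta=1-\eta L$. A Gaussian integration gives

$$\mathbb E\big[e^{\beta X_j/T_j}\mid x_j\big]=\frac1{\sqrt{1-2\beta\eta L}}\exp\Big(-\frac{\beta\eta^2L\|g_j\|^2}{2T_j(1-2\beta\eta L)}\Big).$$

This is at most 2 everywhere. For small $\bar T$, it is at most 1 outside the balls. By Jensen's inequality, both bounds remain valid with $T_k\ge T_j$ in the exponent on the left.

Thus $e^{\beta W_j/T_k}$, taken for $j\ge k+1$ and stopped at the next visit, is a supermartingale. Its initial mean is at most $2e^{\beta V(x_k)/T_k}$. The oscillation of $V$ on each ball is at most $Lr^2$. The maximal inequality proves the first bound, which is trivial if $h\le V(x_k)$.

If the next visit is to $a\in S$, the polygon and two radial segments join $b$ to $a$. The polygon therefore reaches the level $\Phi_S-Lr^2$. The second bound follows from our requirements on $\eta$ and $r$, once $e^{\varepsilon/(3\bar T)}\ge2$.

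**3.** Put $h=\Phi_S$. Each component of $\{V<h\}$ contains a local minimizer, so there are finitely many components. By the definition of $\Phi_S$, the critical points in one component lie either all in $S$ or all outside $S$. We color the components, and the critical points of level $h$, accordingly.

The closures of the components and these critical points cover $\{V\le h\}$. Two closures can meet only at critical points of level $h$, because near a regular point of that level the set $\{V<h\}$ is connected.

Consequently, some critical point $z$ of level $h$ lies on the boundary of a component $\Omega$ of the opposite color. Otherwise the colors would split $\{V\le h\}$ into two disjoint closed sets, contrary to $\Phi_S=h$. Fix a noncritical point $y\in\Omega\cap B_z$.

Define the *cost* of a path with signed step lengths $s_j=\gamma_j\|g_j\|$ as

$$\sum_j\frac{(s_j-\eta\|g_j\|)^2}{4\eta}.$$

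There are two cases.

(a) Let $z\in S$. The steps $\gamma=\eta$ from $y$ converge to a critical point $b_S\in\Omega$ and cost nothing. We put $a_S=z$.

(b) Let $z\notin S$. The backward orbit of $y$ under $x\mapsto x+\eta\nabla V(x)$ converges to a critical point $a_S\in\Omega$. We put $b_S=z$. Run forward, each step of this orbit costs $\eta\|g_j\|^2$. By (2.1), the total is at most $(h-V(a_S))/(1-\eta L/2)$.

In both cases $\Phi(a_S,b_S)=h$, since $\Omega\cup\{z\}$ is connected. Write $a=a_S$. We have found a path of noncritical points from some $y'\in B_a$ into $B_{b_S}$, with cost at most $h-V(a)+\varepsilon/3$.

It remains to get onto this path. Let $x$ lie in the compact shell $r\le\|x-a\|\le4r$. A pair of steps with the parameters $\pm1/(2L)$ has the derivative $I-H(a)^2/(4L^2)$ at $a$, so it is a contraction near $a$. Repeating it gives an orbit $Y$ of $x$, of total size $O(r)$, which converges to $a$ without reaching it.

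Lemma 2(1) with $\Gamma=\mathbb R$ now gives a path of noncritical points from $x$ to $y'$ of size $O(r)$, with a constant depending only on $V$. Both $\sum|s_j|$ and $\sum\|g_j\|$ are $O(r)$ on this path. Its cost is therefore $O(r^2/\eta)$.

From any noncritical point of $B_a$, every step of length $s\in[2r,3r]$ ends in the shell, also at a cost $O(r^2/\eta)$. We take $r$ so small that these two costs add up to less than $\varepsilon/3$.

A path of noncritical points and its cost depend continuously on the start and on the lengths $s_j$. By compactness of the shell, there are $N$ and $v_0>0$ with the following property. From every noncritical point of $B_a$, a set of sequences of at most $N$ step lengths, of measure at least $v_0$, leads into $B_{b_S}$ at a cost below $h-V(a)+2\varepsilon/3$.

If $4\pi\eta\bar T\le1$, the conditional density of $s_j$ is at least $\exp\big(-(s_j-\eta\|g_j\|)^2/(4\eta T_j)\big)$. Moreover, $1/T_j\le1/T_k+N$ during these steps. The probability of visiting $b_S$ is thus at least a positive constant times $e^{-(h-V(a)+2\varepsilon/3)/T_k}$. For small $\bar T$, this gives statement 3. □
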